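# THE PRECISION NEEDED FOR DESCENT IN THE MODIFIED LANCZOS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Lanczos method of Nash obtains a search direction for a nonconvex problem by adding a diagonal matrix $E$ to the Lanczos tridiagonal matrix $T$ of the Hessian. In exact arithmetic every iterate is a descent direction. We determine, with its leading constant, the worst-case precision that the Lanczos recurrence needs in order to keep this property without reorthogonalization. Suppose that the eigenvalues of $T$ lie in an interval of length $\Lambda$, that those of $T+E$ are at least $\Lambda/\kappa$, and that the Hessian, $T$ and $E$ have norm $O(\Lambda)$. As $\kappa\to\infty$, the threshold is $(c_*+o(1))\sqrt\kappa\,\log_2\kappa$ bits, where $c_*=0.33137\ldots$ is half the Laplace limit.

The upper bound, which has an additional term $\frac32\log_2 n$ for $n$ variables, holds for every such $E$ and any number of iterations. The lower bound is attained in binary floating-point arithmetic, both by Nash's factorization with a suitable pivot tolerance and by the unmodified iteration stopped before its first nonpositive pivot.

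**Key words.** truncated-Newton method, modified Cholesky factorization, Lanczos algorithm, loss of orthogonality, descent direction

## 1. Introduction.

This paper examines the effect of rounding errors on the search directions used to minimize a smooth nonconvex function of $n$ variables. Let $g\ne0$ and $G$ be the gradient and Hessian at the current point. A truncated-Newton method treats the equation $Gp=-g$ by a limited number of Lanczos steps, started from $-g$. After $k$ steps we have a matrix $V_k$ of Lanczos vectors and a tridiagonal matrix $T_k$. If $T_k$ is positive definite, they determine the conjugate-gradient iterate (Paige and Saunders (1975)).

To allow for indefiniteness, Nash (1984) modifies the Cholesky factorization of $T_k$ while it is being computed. The resulting direction is

$$p=\|g\|V_ky,\qquad (T_k+E)y=e_1, \tag{1}$$

where $E$ is diagonal and $T_k+E$ is positive definite. If $V_k$ has orthonormal columns, then

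$$g^Tp=-\|g\|^2y_1<0, \tag{2}$$

so the iteration may be stopped at any step. This is Theorem 3 of Nash's paper. The same argument covers the method of Dembo and Steihaug (1983), in which $E=0$ and the iteration ends when positive curvature is lost. It also covers the choices of $E$ recently proposed by Ansari-Önnestam, Forsgren and Gill (2026).

Equation (2) requires the first Lanczos vector to be orthogonal to all the later ones, and computed vectors need not have this property (Paige (1976), (1980)). Nash confines his analysis to exact arithmetic, and in his experiments he limits the number of steps because of loss of orthogonality.

For other uses of the Lanczos process the loss is known to be tolerable. Greenbaum (1989) and Strakoš and Tichý (2002) treat positive-definite systems. Druskin, Greenbaum and Knizhnerman (1998) and Musco, Musco and Sidford (2018) treat matrix functions, for which a logarithmic number of bits preserves the standard uniform-approximation bound. Sinha (2026) gives floating-point examples in which steepest descent and a Lanczos solver fail on positive-definite systems, but their condition numbers exceed the reciprocal of the unit roundoff. These results do not determine the sign of $g^Tp$ for an indefinite Hessian.

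We show that this sign can require far more precision. Let $\kappa$ bound the ratio of the spread of the eigenvalues of $T_k$ to the least eigenvalue of $T_k+E$; the exact hypotheses are given in (4). Define

$$a\tanh a=1,\qquad a=1.19967\ldots,\qquad c_*=\frac{a}{2\cosh a}=0.33137\ldots.$$

In § 3 we prove that, for fixed $\eta>0$ and large $\kappa$, descent is guaranteed by $(c_*+\eta)\sqrt\kappa\log_2\kappa+\frac32\log_2n$ bits. In § 4 we construct sparse problems on which at least $(c_*-\eta)\sqrt\kappa\log_2\kappa$ bits are carried and (1) is an ascent direction. For comparison, § 2.3 shows that $O(\log(nk\kappa))$ bits suffice when $G$ is positive semidefinite and $E=0$.

The results concern rounding errors in the Lanczos recurrence; $E$, $y$ and $p$ are taken to be formed exactly from its output. They are asymptotic, and they apply to the direction (1) itself, before any safeguard that tests $g^Tp$.

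## 2. The modified Lanczos method in finite precision.

All norms are Euclidean unless indicated, and $A\succeq B$ means that $A-B$ is positive semidefinite.

**2.1. The computation.** Put $v_0=0$, $\beta_1=\|g\|$ and $v_1=-g/\beta_1$. Step $j$ computes

$$\alpha_j=v_j^T(Gv_j),\qquad w=Gv_j-\alpha_jv_j-\beta_jv_{j-1},\qquad \beta_{j+1}=\|w\|,\qquad v_{j+1}=w/\beta_{j+1}. \tag{3}$$

By *$t$-bit arithmetic* we mean binary floating-point arithmetic with a $t$-bit significand, rounding to nearest, and no underflow or overflow. The unit roundoff is $u=2^{-t}$, and sums are accumulated in order of increasing index.

From now on the symbols in (3) denote computed quantities. The matrix $T_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_2,\dots,\beta_k>0$, and $p=\beta_1V_ky$ with $y$ as in (1). We assume that, for some $\Lambda>0$ and $K\ge1$,

$$\begin{gathered}\text{the eigenvalues of }T_k\text{ lie in an interval of length }\Lambda,\\ T_k+E\succeq(\Lambda/\kappa)I,\qquad \|G\|,\ \|T_k\|,\ \|E\|\le K\Lambda .\end{gathered} \tag{4}$$

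When $E=0$ we may take $\Lambda=\|T_k\|$, and then $\kappa$ bounds the condition number of $T_k$.

Define $f_j=Gv_j-\beta_{j+1}v_{j+1}-\alpha_jv_j-\beta_jv_{j-1}$. For $\epsilon\le1$, we call the computation *$\epsilon$-accurate* if $\|f_j\|\le\epsilon\Lambda$ for $j<k$, and

$$|\alpha_j-v_j^TGv_j|\le\epsilon\Lambda,\qquad |v_j^Tv_j-1|\le\epsilon\quad(j\le k),\qquad \|g+\beta_1v_1\|\le\epsilon\beta_1 .$$

Under (4), the usual error bounds for inner products show that $t$-bit arithmetic is $\epsilon$-accurate with

$$\epsilon=O(Kn^{3/2}u), \tag{5}$$

provided that this quantity is small. The definition also allows for the error made when $Gv_j$ is replaced by a difference of gradients.

Nash's factorization uses a tolerance $\delta>0$, and its first pivot is $\max\{\alpha_1,\delta\}$. Let $d_j$ be the current pivot. If $\alpha_{j+1}-\beta_{j+1}^2/d_j\ge\delta$, nothing is changed. Otherwise numbers $\sigma,\sigma'\ge0$ are added to diagonal entries $j$ and $j+1$, with $\sigma+\sigma'$ as small as possible, so that

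$$\alpha_{j+1}+\sigma'-\beta_{j+1}^2/(d_j+\sigma)=\delta .$$

We shall need only one case. If a change is required and $\alpha_{j+1}-\delta>\beta_{j+1}$, the solution is

$$\sigma'=0,\qquad d_j+\sigma=\beta_{j+1}^2/(\alpha_{j+1}-\delta). \tag{6}$$

**2.2. Loss of orthogonality.** Until the end of § 3 we assume (4) and $\epsilon$-accuracy, and scale the problem so that $\Lambda=1$. Then $\beta_j\le\frac12$ for $2\le j\le k$, and $|\alpha_i-\alpha_j|\le1$. Implied constants may depend on $K$.

Let $\omega_{ij}=v_i^Tv_j$ for $1\le i<j$, let $\omega_{ij}=0$ otherwise, and let $U_j$ be the strictly upper triangular matrix of order $j$ with these entries. In place of (2) we have

$$-g^Tp/\beta_1^2=y_1+\sum_{j=2}^k\omega_{1j}y_j+O(\epsilon\|y\|_1),\qquad y_1\ge\frac1{(T_k+E)_{11}}\ge\frac1{2K}. \tag{7}$$

The following relations are standard (Paige (1976), Simon (1984)). Multiplying the definition of $f_j$ by $v_j^T$ gives $\beta_{j+1}\omega_{j,j+1}=-\beta_j\omega_{j-1,j}+O(\epsilon)$, and hence

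$$\beta_{j+1}\omega_{j,j+1}=O(j\epsilon). \tag{8}$$

For $1\le i\le j<k$,

$$\beta_{j+1}\omega_{i,j+1}=\beta_{i+1}\omega_{i+1,j}+(\alpha_i-\alpha_j)\omega_{ij}+\beta_i\omega_{i-1,j}-\beta_j\omega_{i,j-1}+h_{ij}. \tag{9}$$

When $i<j$, the identity $v_i^TGv_j=v_j^TGv_i$ gives $h_{ij}=O(\epsilon)$. When $i=j$, (8) gives $h_{jj}=O(j\epsilon)$.

**2.3. Positive-semidefinite systems.** In the convex case the sum in (7) does no harm. The next statement is a form of the known fact that the conjugate-gradient method reduces the quadratic model in finite precision (Strakoš and Tichý (2002)).

PROPOSITION 1. *If $G\succeq0$, $E=0$ and $\kappa\ge1$, then $-g^Tp/\beta_1^2\ge(\frac12-O(k\kappa\epsilon))y_1$.*

*Proof.* Comparing entries above the diagonal by the definition of $f_j$, and on the diagonal by (8), we find

$$V_k^TGV_k=T_k+T_kU_k+U_k^TT_k+O(k\epsilon).$$

Since $T_ky=e_1$ and $\|y\|^2\le\kappa y_1$, it follows that $0\le y_1+2e_1^TU_ky+O(k\kappa\epsilon)y_1$. The sum in (7) is $e_1^TU_ky$, and $\|y\|_1=O(\sqrt{k\kappa})y_1$. □

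## 3. A bound on the precision.

In general we must compare the growth of $\omega_{1j}$ with the decay of $y_j$. Both can be measured by one quantity. Put

$$b=\frac{e^2}{4\cosh^2a}=0.5637\ldots,\qquad \psi_j=\ln\frac b{\beta_j},\qquad \Psi_j=\psi_2+\dots+\psi_j,\qquad\Psi_1=0 .$$

Since $\beta_j\le\frac12$, every $\psi_j$ exceeds $0.1$.

**3.1. A bound on tridiagonal determinants.** The constant $c_*$ comes from the following inequality. Its proof begins with the parametrization familiar from the theory of chain sequences (Chihara (1978)).

LEMMA 1. *Let $T$ be a symmetric tridiagonal matrix of order $j$ whose off-diagonal entries have moduli $\beta_2,\dots,\beta_j>0$. If an interval of length one contains $x$ and all the eigenvalues of $T$, then*

$$|\det(T-xI)|\,(\beta_2\cdots\beta_j)^{a-1}\le2\,b^{a(j-1)}. \tag{10}$$

*Proof.* We may assume that $j\ge2$, that the interval is $[0,1]$, and, by continuity, that the eigenvalues lie in its interior.

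First let $x=1$. Write $T=RR^T$ with $R$ lower bidiagonal. The matrix $\begin{pmatrix}I&R\\R^T&I\end{pmatrix}$ is positive definite and has determinant $\det(I-T)$. Interleaving its two sets of indices makes it tridiagonal, with unit diagonal and off-diagonal entries $r_1,\dots,r_{2j-1}$, where $|r_1\cdots r_{2j-2}|=\beta_2\cdots\beta_j$. Its pivots $\pi_i\in(0,1]$ satisfy $\pi_1=1$ and $r_i^2=\pi_i(1-\pi_{i+1})$. Therefore

$$\det(I-T)\,(\beta_2\cdots\beta_j)^{a-1}\le\prod_{i=2}^{2j-2}\pi_i^{(a+1)/2}(1-\pi_i)^{(a-1)/2}.$$

Each factor is largest at $\pi=(a+1)/(2a)$. Since $a\tanh a=1$, at this point $\pi(1-\pi)=1/(4\cosh^2a)$ and $\pi/(1-\pi)=e^{2a}$. The largest value is thus $b^{a/2}$. As $b^a=0.502\ldots$, this proves (10) for $x=1$. Replacing $T$ by $I-T$ proves it for $x=0$, and shows that only $0<x\le\frac12$ remains.

For $x'\in[0,1]$ we have $|x'-x|\le x+(1-2x)x'\le1-x$. Hence

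$$|\det(T-xI)|\le(1-x)^j\det X,\qquad X=\frac{xI+(1-2x)T}{1-x},$$

and the eigenvalues of $X$ lie in $[0,1]$. If $x\le0.45$, we apply the case $x=0$ to $X$. The left side of (10) is then at most

$$2\left[b^a(1-x)^a(1-2x)^{1-a}\right]^{j-1}.$$

By convexity $(1-x)^6\le1-2x$ on $[0,0.45]$, and $a/(a-1)>6$. The bracket is therefore at most $b^a$. If $0.45<x\le\frac12$, the left side of (10) is at most $(0.55\cdot2^{1-a})^{j-1}$, and $0.55\cdot2^{1-a}<0.48<b^a$. □

**3.2. Bounds on the inner products.** We need a sharp bound for the inner products with $v_1$, and a rough one for vectors that are close together in the sequence.

LEMMA 2. *For $2\le j\le k$,*

$$|\omega_{1j}|=O\big(j^3\epsilon\,e^{a\Psi_j}\big). \tag{11}$$

*For $i<j\le J\le k$,*

$$|\omega_{ij}|=O\Big(\epsilon\prod_{l=i+1}^j\frac{3J}{\beta_l}\Big). \tag{12}$$

*Proof.* For (11) we start as in Paige (1980). For $j<k$, (9) can be written

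$$T_jU_j-U_jT_j=\beta_{j+1}V_j^Tv_{j+1}e_j^T-H_j,\qquad\|H_j\|=O(j\epsilon).$$

If $s$ is a unit eigenvector of $T_j$ with eigenvalue $x_s$, this gives $\beta_{j+1}(s^TV_j^Tv_{j+1})s_j=s^TH_js$. Let $\chi$ be the characteristic polynomial of $T_j$. The residue of the $(1,j)$ entry of $(xI-T_j)^{-1}$ at $x_s$ shows that $s_1s_j\chi'(x_s)=\beta_2\cdots\beta_j$. Expanding $e_1$ in eigenvectors, we obtain

$$\omega_{1,j+1}=\frac1{\beta_2\cdots\beta_{j+1}}\sum_ss_1^2\,(s^TH_js)\,\chi'(x_s).$$

On the interval in (4), Lemma 1 gives $|\chi|\le2e^{a\Psi_j}\beta_2\cdots\beta_j$, and Markov's inequality gives $|\chi'|\le2j^2\max|\chi|$. Since $\sum_ss_1^2=1$ and $1/\beta_{j+1}\le2e^{a\psi_{j+1}}$, (11) follows.

For (12), put $\hat\omega_{ij}=\omega_{ij}\beta_{i+1}\cdots\beta_j$. For $i<j$, (9) becomes

$$\hat\omega_{i,j+1}-\hat\omega_{i-1,j}=(\alpha_i-\alpha_j)\hat\omega_{ij}+\beta_{i+1}^2\hat\omega_{i+1,j}-\beta_j^2\hat\omega_{i,j-1}+O(\epsilon).$$

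Let $m_d$ be the largest value of $|\hat\omega_{i,i+d}|$ with $i+d\le J$. Then $m_0=0$, and $m_1=O(J\epsilon)$ by (8). Summing along a diagonal gives $m_d\le J(m_{d-1}+\frac12m_{d-2}+O(\epsilon))$. By induction $m_d=O(\epsilon(3J)^d)$, which is (12). □

**3.3. The descent property.** The following result places no restriction on $k$ or on the rule that selects $E$.

THEOREM 1. *Let $K\ge1$ and $0<\eta\le\frac12$, and let $\kappa$ be sufficiently large in terms of $K$ and $\eta$. Suppose that $E$ is diagonal, that* (4) *holds, and that the computation is $\epsilon$-accurate with*

$$\ln(1/\epsilon)\ge(c_*+\eta)\sqrt\kappa\,\ln\kappa .$$

*Then $|g^Tp+\beta_1^2y_1|\le\kappa^{-\eta/3}\beta_1^2y_1$. In particular, $p$ is a descent direction.*

*Proof.* Implied constants may now depend on $\eta$ as well. We first bound $y$ by the weighting argument of Combes and Thomas (1973). Let

$$\eta'=\eta/10,\qquad\gamma=(1-\eta')\kappa^{-1/2}\cosh a,\qquad W=\operatorname{diag}(e^{\gamma\Psi_j}).$$

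The symmetric part of $W(T_k+E)W^{-1}$ differs from $T_k+E$ only in the off-diagonal entries, by the amounts

$$\beta_j(\cosh\gamma\psi_j-1)\le\tfrac12b\gamma^2\psi_j^2e^{-(1-\gamma)\psi_j}\le\frac{2b\gamma^2}{e^2(1-\gamma)^2}=\frac{(1-\eta')^2}{2\kappa(1-\gamma)^2}\le\frac{1-\eta'}{2\kappa}.$$

Its least eigenvalue is therefore at least $\eta'/\kappa$. Its quadratic form at $Wy$ equals $y^TW^2e_1=y_1$. Using $y_1\ge1/(2K)$, we conclude that

$$\|Wy\|\le(\kappa y_1/\eta')^{1/2}=O(\sqrt\kappa)\,y_1. \tag{13}$$

Next we bound $\sum_je^{-2\gamma\Psi_j}\omega_{1j}^2$. Put $S=\sqrt\kappa\ln\kappa$ and $S_0=(c_*+\eta/2)S/a$, so that $S_0<S$. Let $J$ be the last index with $\Psi_J\le S$; then $J\le1+10S$. We divide the indices into three ranges.

i) $\Psi_j\le S_0$. By (11), these terms contribute $O(J^7e^{-\eta S})$.

ii) $S_0<\Psi_j\le S$. Divide these indices into $O(\ln\kappa)$ consecutive groups, in each of which $\Psi_j$ varies by at most $\sqrt\kappa/100$. For large $\kappa$,

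$$3J/\beta_l\le\kappa e^{\psi_l}\le\exp(11\psi_l\ln\kappa).$$

By (12), two distinct vectors in one group have inner product $O(e^{-0.22S})$. The Gram matrix of a group thus has norm at most $2$, and the sum of $\omega_{1j}^2$ over the group is at most $4$. Moreover,

$$2\gamma S_0=(1-\eta')\Big(1+\frac{\eta}{2c_*}\Big)\ln\kappa\ge(1+\eta)\ln\kappa .$$

These terms contribute $O(\kappa^{-1-\eta}\ln\kappa)$.

iii) $\Psi_j>S$. Since $|\omega_{1j}|\le2$ and $\psi_j>0.1$, these terms contribute $O(e^{-2\gamma S}/\gamma)=O(\kappa^{-5/2})$.

By (13) and the Cauchy–Schwarz inequality, the sum in (7) is $O(\kappa^{-\eta/2}\sqrt{\ln\kappa})\,y_1$. Also $\|y\|_1=O(\gamma^{-1/2})\|Wy\|=O(\kappa^{3/4})y_1$, so the last term in (7) is negligible. □

COROLLARY 1. *Let $\eta>0$, let $E$ be diagonal, and let* (4) *hold with $\kappa$ sufficiently large in terms of $K$ and $\eta$. Then $t$-bit arithmetic gives a descent direction whenever*

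$$t\ge(c_*+\eta)\sqrt\kappa\,\log_2\kappa+\tfrac32\log_2n .$$

*Proof.* Use (5), and apply Theorem 1 with $\min\{\eta,1\}/2$ in place of $\eta$. □

## 4. Examples of ascent.

The constant in Corollary 1 cannot be reduced. The errors in the following examples are those actually made by the arithmetic; we are free to choose only the data.

THEOREM 2. *Let $\eta>0$. For every sufficiently large $t$, and for each of the cases* a) *and* b) *below, there are $t$-bit data $G=G^T$ and $g$ of order $n=O(t)$, an index $k$, and a number $\kappa$ with*

$$t\ge(c_*-\eta)\sqrt\kappa\,\log_2\kappa,$$

*such that in $t$-bit arithmetic* (4) *holds with $K=1$ and $g^Tp>0$.*

a) *$E=0$, and $T_{k+1}$ is the first of the tridiagonal matrices that is not positive definite.*

b) *$E\ne0$ is the modification made by Nash's factorization of $T_k$, for a suitable tolerance $\delta$.*

*In both cases $G$ has exactly one negative eigenvalue, and its condition number is at most $\kappa$.*

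The proof occupies §§ 4.1–4.4. On a tridiagonal matrix started from $e_1$, the Lanczos process makes no rounding errors (Šimonová and Tichý (2022)). We alter such a matrix so that an error is forced at the first step. This error grows into a second copy of the dominant eigenvector, and we place a direction of negative curvature at the point where the copy appears.

**4.1. The matrix and the first step.** Fix a dyadic rational $\lambda\in[13,13.25]$ and a number $\tau\in(0,\frac14]$. Define $\rho>1$ by $\rho+1/\rho=\lambda-2$. Throughout this section $t\to\infty$, implied constants may depend on $\lambda$ and $\tau$, and all estimates are uniform in $j$.

Choose $\mu>0$, with $O(\log t)$ significant bits, so that

$$\theta:=\mu^2=(1-2\tau+o(1))\,\frac{\ln t}{t}\,\log_2\rho .$$

Put $\Lambda=\lambda(1+2\tau^2)$ and $\kappa=\Lambda/\theta^2$. Then

$$\frac t{\sqrt\kappa\,\log_2\kappa}\to\frac{(1-2\tau)\ln\rho}{2\sqrt\Lambda}.$$

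As $\tau\to0$ and $\lambda\to4\cosh^2a=13.10\ldots$, we have $\ln\rho\to2a$, and this limit tends to $c_*$. We fix $\lambda$ and $\tau$ so that it exceeds $c_*-\eta$.

Let $\varphi_1=\frac12(1,1,1,1,0,\dots,0)^T$, and for $2\le j\le t$ let $\varphi_j$ be coordinate vector number $j+3$ in $R^{t+3}$. Let $G_0$ be the identity on the orthogonal complement of these vectors, and let it be represented on their span by

$$T^0=\begin{pmatrix}\lambda&\mu\\ \mu&1+\theta+\theta^2&1\\ &1&2+\theta^2&1\\ &&1&2+\theta^2&\ddots\\ &&&\ddots&\ddots\end{pmatrix}.$$

Denote the entries of $T^0$ by $\alpha_j^0$ and $\beta_j^0$. The leading $4\times4$ block of $G_0$ is the identity plus $(\lambda-1)/4$ times the matrix of ones, and it is linked to the fifth coordinate by entries $\mu/2$. All entries are representable for large $t$.

For the leading block $T_m^0$ of order $m\ge2$,

$$x^T(T_m^0-\theta^2I)x=(\lambda-1-\theta^2)x_1^2+(x_1+\mu x_2)^2+\sum_{j=2}^{m-1}(x_j+x_{j+1})^2+x_m^2. \tag{14}$$

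The largest eigenvalue of $G_0$ is $\lambda+O(\mu)$ and is at least $\lambda$. By (14) and interlacing, the others lie in $[0,4+\theta^2]$. Let $z=\sum z_j\varphi_j$ be the dominant unit eigenvector, with $z_j>0$. Backward induction in the eigenvalue equation gives $z_j\le\beta_j^0z_{j-1}/10$. Hence

$$z_j\le\mu\,10^{1-j}\quad(j\ge2),\qquad z=\varphi_1+O(\mu). \tag{15}$$

Let $G_1$ be $G_0$ with $16u$ added to its $(1,1)$ entry, and let $g=-\varphi_1$. We first apply (3) to $G_1$.

The values $\beta_1=1$ and $v_1=\varphi_1$ are computed exactly. So is

$$G_1v_1=(\lambda/2+8u,\ \lambda/2,\ \lambda/2,\ \lambda/2,\ \mu,\ 0,\dots,0)^T,$$

since the partial sums in the first four rows are multiples of $8u$ below $8$. The exact value of $v_1^TG_1v_1$ is $\lambda+4u$, but floating-point numbers near $\lambda$ are spaced $16u$ apart. Thus $\alpha_1=\lambda+16iu$ for some bounded integer $i$.

The subtraction that forms $w$ is exact, and $|\varphi_1^Tw|=|4u-16iu|\ge4u$. Consequently

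$$\beta_2=\mu(1+O(u)),\qquad\|v_2-\varphi_2\|=O(u/\mu),\qquad|z^T(v_2-\varphi_2)|\ge u/\mu . \tag{16}$$

**4.2. Growth of the error.** For the computation with $G_1$, write

$$\Delta_j=v_j-\varphi_j=\xi_jz+s_j,\qquad z^Ts_j=0 .$$

Note that $\Delta_1=0$.

LEMMA 3. *For large $t$ there is a first index $m$ with $|\xi_m|\ge\mu$, and $m=(1+o(1))t/\log_2\rho$. Let $q$ be $m$ or $m+1$, and put $\epsilon_j=\theta\,100^{j-q}+2^{-q}$. Then $\mu\le|\xi_q|\le169\mu$, the numbers $\xi_2,\dots,\xi_q$ have a common sign $\varsigma$, and*

$$\|\Delta_j\|=O(\mu10^{j-q}),\qquad\|s_j\|=O(\epsilon_j),\qquad\beta_j=\beta_j^0(1+O(\epsilon_j))\qquad(2\le j\le q).$$

*Moreover $\alpha_j=\alpha_j^0+O(\epsilon_j)$ for $j<q$.*

*Proof.* Put $\pi_j=5^j|\xi_2|$. We show by induction, up to the index $m+1$, that

$$10\le\xi_j/\xi_{j-1}\le13\quad(j\ge3),\qquad\|s_j\|\le C_1(\pi_j+\xi_j^2)\quad(j\ge2), \tag{17}$$

where $C_1$ is a large constant. By (16), this holds for $j=2$. The growth in (17) forces $m\le2+t\log_{10}2$, so the last row of $G_1$ is never reached.

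Assume (17) up to some $j\le m$, and let $R_j=ju+\|\Delta_{j-1}\|^2+\|\Delta_j\|^2$. The ratio $\|\Delta_j\|/|\xi_j|$ is bounded in terms of $C_1$, and $|\xi_j|\le13\mu$. Since $u\le\mu|\xi_2|$,

$$R_j\le2\xi_j^2+o(\pi_j+\xi_j^2),\qquad R_j=o(|\xi_j|).$$

In the inductive step below, the constants in $O(\cdot)$ do not depend on $C_1$.

The vector $v_j$ has no nonzero coordinate beyond number $j+3$. The rounding errors of step $j$, together with the effect of $G_1-G_0$, are therefore $O(ju)$. From $\|v_i\|^2=1+O(iu)$ we get $\varphi_i^T\Delta_i=O(R_j)$ for $i=j-1,j$. The last nonzero coordinate in step $j-1$ gives

$$\beta_j\varphi_j^Tv_j=(1+O(u))\beta_j^0\varphi_{j-1}^Tv_{j-1}.$$

Using this relation and expanding $v_j^TG_0v_j$, we obtain

$$\beta_j=\beta_j^0(1+O(R_j)),\qquad\alpha_j=\alpha_j^0+2\beta_j^0\varphi_{j-1}^T\Delta_j+O(R_j). \tag{18}$$

Substitution in (3) gives $w=\varphi_{j+1}+N_j+O(R_j)$, where

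$$N_j=(G_0-\alpha_jI)\Delta_j-\beta_j\Delta_{j-1}-2\beta_j^0(\varphi_{j-1}^T\Delta_j)\varphi_j .$$

Here $\|N_j\|^2=O(R_j)$ and $\varphi_{j+1}^TN_j=\varphi_j^T\Delta_j=O(R_j)$. Hence $\beta_{j+1}=1+O(R_j)$ and $\Delta_{j+1}=N_j+O(R_j)$.

Taking the component along $z$, and using $z_j=O(\mu)$, we find

$$\frac{\xi_3}{\xi_2}=\lambda-1+o(1),\qquad\frac{\xi_{j+1}}{\xi_j}=\lambda-2-\frac{\xi_{j-1}}{\xi_j}+o(1)\quad(j\ge3). \tag{19}$$

This gives the first part of (17) for $j+1$.

Now take the component orthogonal to $z$. On this subspace $\|G_0-\alpha_jI\|$ is at most $3+o(1)$ for $j=2$, when $\beta_j^0=\mu$, and at most $2+o(1)$ for $j\ge3$. By (15) and (17),

$$\beta_j^0z_{j-1}|\xi_j|\le\mu(1.3)^{j-2}|\xi_2|=o(\pi_j).$$

It follows that

$$\|s_{j+1}\|\le(4+o(1))\|s_j\|+(1+o(1))\|s_{j-1}\|+O(\xi_j^2)+o(\pi_j).$$

Since $\frac45+\frac1{25}<1$ and $\xi_j^2\le\xi_{j+1}^2/100$, the second part of (17) follows if $C_1$ is large enough. This completes the induction.

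The map $x\mapsto\lambda-2-1/x$ is a contraction on $[10,13]$ with fixed point $\rho$. Thus (19) gives $\ln|\xi_j/\xi_2|=j(\ln\rho+o(1))+O(1)$, which with (16) yields the value of $m$. Finally, (17) gives $|\xi_j|\le169\mu10^{j-q}$ and $\pi_j=O(2^{-q})$ for $j\le q$. The remaining assertions follow from (17), (18) and the estimate for $\beta_{j+1}$. □

The choice between $q=m$ and $q=m+1$ will be made at the end. In either case

$$q\theta=(1-2\tau+o(1))\ln t. \tag{20}$$

For $x\in R^{q-1}$, let $Q(x)$ be the form (14) for the block of order $q-1$. The Cauchy–Schwarz inequality gives

$$x_1^2\le Q(x),\qquad x_j^2\le(q-j)\,Q(x)\quad(1\le j<q). \tag{21}$$

By Lemma 3 and (21), $|x^T(T_{q-1}-T_{q-1}^0)x|=O(\sum_j\epsilon_jx_j^2)=O(\theta)Q(x)$. Therefore

$$x^T(T_{q-1}-\theta^2I)x\ge(1-O(\theta))\,Q(x). \tag{22}$$

If $x$ vanishes beyond position $j$, then $Q(x)\ge x_j^2$. So all the pivots of $T_{q-1}-\theta^2I$ are at least $1-O(\theta)$, as are the pivots $d_1,\dots,d_{q-1}$ of $T_{q-1}$.

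We also need upper bounds on these pivots. We have $d_2\le1+\theta+\theta^2+O(\epsilon_2)$, and $d_j=2+\theta^2-1/d_{j-1}+O(\epsilon_j)$ for $j\ge3$. The function $2+\theta^2-1/d$ is concave. At $d=1+\theta$ its value is at most $1+\theta+\theta^3$ and its slope lies in $(0,1)$. Hence

$$(d_j-1-\theta)_+\le(d_{j-1}-1-\theta)_++\theta^3+O(\epsilon_j),$$

and so $d_j\le1+\theta+O(\theta^2\ln t+\theta100^{j-q})$ for $2\le j<q$. It follows that

$$d_{q-1}=1+O(\theta),\qquad d_1\cdots d_{q-1}=O(e^{q\theta}). \tag{23}$$

**4.3. The last row.** Let $G$ be the leading submatrix of $G_1$ of order $q+3$, with two changes. The entries linking $\varphi_{q-1}$ and $\varphi_q$ become $\zeta$, the rounded value of $|\xi_q|/\tau$. The last diagonal entry becomes a number $\nu$, chosen below. We now apply (3) to $G$.

The computed $v_1,\dots,v_{q-1}$ and $T_{q-1}$ are the same as before. In step $q-1$, only the last coordinate of $w$ is altered. By Lemma 3 and (15), $w=\zeta\varphi_q+\xi_q\varphi_1+O(\theta)$. Thus $\beta_q/\mu$ lies between positive constants, and

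$$v_q=\frac{\varphi_q+\varsigma\tau\varphi_1}{\sqrt{1+\tau^2}}+O(\mu). \tag{24}$$

Neither $\beta_q$ nor $v_q$ depends on $\nu$.

Let $\delta=C_2\theta^2$, where $C_2$ is a large constant to be specified. The equation $v_q^TGv_q=\beta_q^2/d_{q-1}+2\delta$ is linear in $\nu$, and by (24) its solution is $-\lambda\tau^2+O(\mu)$. Let $\nu$ be the rounded value of this solution. The last pivot of $T_q$ is then

$$d_q=2\delta+O(qu),$$

and $\alpha_q=O(\theta)$. In step $q$ we have $w=Gv_q+O(\mu)$, so that

$$\beta_{q+1}=\lambda\tau+O(\mu),\qquad v_{q+1}=\frac{\varsigma\varphi_1-\tau\varphi_q}{\sqrt{1+\tau^2}}+O(\mu),\qquad\alpha_{q+1}=\lambda(1-\tau^2)+O(\mu). \tag{25}$$

The first $q$ pivots exceed $\delta$, and the next one, $\alpha_{q+1}-\beta_{q+1}^2/d_q$, is negative.

For case a) we take $k=q$ and $E=0$. For case b) we take $k=q+1$. Since $\tau<1-\tau^2$, Nash's factorization uses (6). It changes only the $q$th diagonal entry, and its last two pivots are

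$$\bar d_q=\frac{\beta_{q+1}^2}{\alpha_{q+1}-\delta}=\frac{\lambda\tau^2}{1-\tau^2}+o(1)\qquad\text{and}\qquad\delta .$$

We now verify (4). The matrix $T_{q+1}$ is within $O(\mu)$ of the direct sum of $(\lambda)$, a block with eigenvalues in $[0,5]$, and

$$\begin{pmatrix}0&\lambda\tau\\\lambda\tau&\lambda(1-\tau^2)\end{pmatrix},$$

whose eigenvalues are $\lambda$ and $-\lambda\tau^2$. The eigenvalues of $T_q$ and $T_{q+1}$ therefore lie in an interval of length $\Lambda$. For large $t$, the norms of $T_k$, $E$ and $G$ are also at most $\Lambda$.

Let $M$ be the Schur complement of $T_{q-1}$ in $T_k+E$. In case a), $M=(d_q)$. In case b), $M$ has determinant $\bar d_q\delta$ and trace $\bar d_q+\alpha_{q+1}$. In both cases $M\succeq\frac12\tau^2\delta I$.

Let $d'$ be the last pivot of $T_{q-1}-\theta^2I$. The Schur complement of $T_{q-1}-\theta^2I$ in $T_k+E-\theta^2I$ is

$$M-\theta^2I-\beta_q^2\Big(\frac1{d'}-\frac1{d_{q-1}}\Big)e_1e_1^T .$$

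By (22), (23) and $\beta_q^2=O(\theta)$, this is at least $M-C_3\theta^2I$, where $C_3$ does not depend on $C_2$. Taking $C_2\ge2C_3/\tau^2$ gives $T_k+E\succeq\theta^2I=(\Lambda/\kappa)I$.

Finally, $G$ has an eigenvalue $-\lambda\tau^2+O(\mu)$. By (14) and interlacing, all its other eigenvalues are at least $\theta^2$. This proves the last assertion of Theorem 2.

**4.4. The directional derivative.** Put

$$r=\frac{\beta_2\cdots\beta_q}{d_1\cdots d_{q-1}}.$$

Lemma 3 gives $\beta_2\cdots\beta_{q-1}=\mu(1+o(1))$. By (20) and (23), $r/\delta$ is at least a positive constant times

$$\theta^{-1}e^{-q\theta}=t^{2\tau-o(1)},$$

which tends to infinity.

We solve for $y$ using the Cholesky factors. In case a), $y_q=(-1)^{q-1}r/d_q$. In case b), with $l=\beta_{q+1}/\bar d_q=(1-\tau^2)/\tau+o(1)$,

$$y_{q+1}=(-1)^q\frac{rl}\delta,\qquad y_q=(-1)^{q-1}r\Big(\frac1{\bar d_q}+\frac{l^2}\delta\Big).$$

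In both cases $y_q$ has sign $(-1)^{q-1}$, and $|y_q|\to\infty$.

The first $q-1$ components of $y$ form a vector $x$ satisfying $T_{q-1}x=e_1-\beta_qy_qe_{q-1}$. By (21) and (22),

$$\tfrac12Q(x)\le x^TT_{q-1}x\le(1+\beta_q|y_q|)\,Q(x)^{1/2}.$$

Thus $Q(x)^{1/2}=o(|y_q|)$. Since $|\omega_{1j}|\le\|\Delta_j\|=O(\mu10^{j-q})$ for $2\le j<q$, a further use of (21) gives

$$y_1+\sum_{j=2}^{q-1}|\omega_{1j}y_j|=o(|y_q|).$$

Here $g=-v_1$ exactly, so $g^Tp=-y_1-\sum_{j\ge2}\omega_{1j}y_j$. The remaining inner products are given by (24) and (25). In case a),

$$g^Tp=\varsigma(-1)^q\Big(\frac\tau{\sqrt{1+\tau^2}}+o(1)\Big)|y_q|,$$

and in case b),

$$g^Tp=\varsigma(-1)^{q-1}\Big(\frac{\tau^3}{(1-\tau^2)\sqrt{1+\tau^2}}+o(1)\Big)|y_q| .$$

The sign $\varsigma$ is the same for $q=m$ and $q=m+1$. In each case, therefore, one of these two choices makes $g^Tp>0$. This proves Theorem 2. □

Since $y_1=o(|y_q|)$, the positive slope in these examples exceeds the magnitude predicted by (2) by an unbounded factor. Case a) applies to every rule that leaves a matrix $T_k\succeq(\Lambda/\kappa)I$ unchanged. No such rule can guarantee descent at every truncation with a constant smaller than $c_*$.

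Nash's termination rules do not exclude case b). They allow at most $n/2$ steps, and they stop earlier only if the relative residual is no larger than $\|g\|$. We may border $G$ by an identity matrix so that $n=2k$, and multiply $g$ by a small power of two. Neither change affects $T_k$, the nonzero entries of $V_k$, or the relative residuals $\beta_{j+1}|e_j^TT_j^{-1}e_1|$ given by the recurrence, which are positive for $j<k$. The unpreconditioned iteration then ends at step $k$ with an ascent direction.

## 5. Conclusions.

Under the hypotheses (4), the descent property of the modified Lanczos method survives rounding errors when $(c_*+o(1))\sqrt\kappa\log_2\kappa+\frac32\log_2n$ bits are carried, and the constant $c_*$ is best possible. When $\log n=o(t)$, the largest value of $\kappa$ for which $t$ bits guarantee descent is therefore asymptotic to

$$\Big(\frac{t}{2c_*\log_2t}\Big)^2 .$$

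For convex problems with $\log(nk)=o(t)$, the corresponding value is exponential in $t$.

A positive-definite, moderately conditioned tridiagonal matrix is thus not enough to certify descent, and a routine for nonconvex problems should form $g^Tp$ before accepting a direction. We have not studied how often the failure occurs in practice. We have also not determined whether the two-term Hestenes–Stiefel recurrences have the same threshold.
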